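\documentclass[final]{siamltex}
\usepackage{amssymb,amsmath,amsfonts}

\newcommand{\sxy}[2]{\langle #1,#2\rangle}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newtheorem{example}[theorem]{Example}

\title{A direct proof of the field of values bounds\\ on ideal GMRES}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Liesen and Tich\'y showed that the field of values bounds of Elman, Starke, Eiermann and Ernst
remain valid for ideal GMRES. Their proof rests on the equality of worst-case and ideal GMRES in
the first step. We prove their theorem, for all nonsingular complex matrices, without this
min-max equality: we write down a suitable polynomial and verify the bound by expanding one
square. The same computation gives a strictly better bound when the fields of values of the matrix
and its inverse exclude the origin, and the product of their points nearest to the origin is not real.
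\end{abstract}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{FIELD OF VALUES BOUNDS ON IDEAL GMRES}{FIELD OF VALUES BOUNDS ON IDEAL GMRES}

\section{Introduction}

Let $A\in\C^{n\times n}$ be nonsingular. When the GMRES method~\cite{SaSc1986} is applied to
$Ax=b$ with initial residual $r_0\neq 0$, its $k$th residual $r_k$ is the shortest vector of the
form $p(A)r_0$ with $p\in\pi_k$. Here $\pi_k$ consists of the complex polynomials with degree at
most $k$ and value $1$ at the origin. We write $\sxy{v}{w}\equiv w^Hv$, and $\|\cdot\|$ stands for
the Euclidean norm and the matrix norm it induces. Thus
\begin{equation}\label{eqn:chain}
\frac{\|r_k\|}{\|r_0\|}\;\leq\;\max_{\|v\|=1}\,\min_{p\in\pi_k}\|p(A)v\|
\;\leq\;\min_{p\in\pi_k}\|p(A)\|.
\end{equation}
The middle term is known as {\em worst-case GMRES}, and the last one, introduced by Greenbaum and
Trefethen~\cite{GrTr1994}, as {\em ideal GMRES}. The two can differ~\cite{FaJoKnMa1996,To1997},
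so an upper bound on the former need not hold for the latter.

The bounds studied here involve the field of values and its distance from the origin,
\[
\F(A)\equiv\{\sxy{Av}{v}: v\in\C^n,\ \|v\|=1\},\qquad \nu(A)\equiv\min_{z\in\F(A)}|z|.
\]
For real $A$ such that $M\equiv\frac12(A+A^H)$ is positive definite, Elman~\cite{El1982} obtained
\begin{equation}\label{eqn:Elman}
\frac{\|r_k\|}{\|r_0\|}\leq\left(1-\frac{\lambda_{\min}(M)^2}{\lambda_{\max}(A^HA)}\right)^{k/2};
\end{equation}
see also~\cite{EiElSc1983}. Under the same assumptions Starke~\cite[Theorem~3.2]{St1997} sharpened
this to
\begin{equation}\label{eqn:Starke}
\frac{\|r_k\|}{\|r_0\|}\leq\left(1-\nu(A)\nu(A^{-1})\right)^{k/2},
\end{equation}
and Eiermann and Ernst~\cite[Corollary~6.2]{EiEr2001} extended \eqref{eqn:Starke} to all
nonsingular complex matrices. Further developments of Elman's bound can be found
in~\cite{BeGoTy2005,Em2025}.

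Liesen and Tich\'y~\cite[Theorem~2.1]{LiTi2012} proved that the right hand sides of
\eqref{eqn:Elman} and \eqref{eqn:Starke} even bound ideal GMRES. To our knowledge, theirs is the
only proof of the general statement. It minimizes $\|v-\alpha Av\|$ for each $v$ separately, and
then obtains one $\alpha$ that serves all $v$ from the min-max equality
\begin{equation}\label{eqn:minmax}
\min_{\alpha\in\C}\,\max_{\|v\|=1}\|v-\alpha Av\|=\max_{\|v\|=1}\,\min_{\alpha\in\C}\|v-\alpha Av\|
\end{equation}
of~\cite{AsPt1971,GrGu1994,Jo1994}. The difficulty lies in \eqref{eqn:minmax}, which is a theorem
in its own right. The proof in~\cite{PaDa2010}, for instance, takes an optimal $\alpha$ and applies
a characterization of best approximations in the operator norm, which in turn requires a convexity
theorem and a perturbation argument.

In a special case a direct argument has long been available. If there are $\gamma_1,\gamma_2>0$ with
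\begin{equation}\label{eqn:known}
\re\sxy{Av}{v}\geq\gamma_1\|v\|^2\quad\mbox{and}\quad
\re\sxy{Av}{v}\geq\gamma_2\|Av\|^2\quad\mbox{for all $v$},
\end{equation}
then $\|I-\gamma_2A\|^2\leq 1-\gamma_1\gamma_2$. This is the classical estimate for Richardson
iteration~\cite[Chapter~6]{SaNi1989}, known in optimization as the forward step estimate for
strongly monotone and cocoercive operators; see, e.g.,~\cite{RyHaYi2022}. It covers real matrices
with positive definite $M$. For complex matrices, however, $\F(A)$ and $\F(A^{-1})$ in general call
for two different rotations. When they do, no single rotation of $A$ makes \eqref{eqn:known} hold
with $\gamma_1\gamma_2\geq\nu(A)\nu(A^{-1})$, as we will see in Section~\ref{sec:improve}.

Our proof follows the classical computation, with one additional idea: we keep both rotations and
{\em average} them. This gives an explicit $\alpha$ and makes \eqref{eqn:minmax} unnecessary.
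Section~\ref{sec:proof} contains the proof. In Section~\ref{sec:improve} we use the angle between
the two rotations to sharpen the bound.

\section{The direct proof}\label{sec:proof}

We need only the familiar fact that a field of values can be rotated into a half-plane at the
correct distance from the origin: for each $X\in\C^{n\times n}$ there is a $\xi\in\C$ such that
\begin{equation}\label{eqn:half}
|\xi|\leq 1\quad\mbox{and}\quad
\re\big(\xi\sxy{Xv}{v}\big)\geq\nu(X)\|v\|^2\quad\mbox{for all $v\in\C^n$}.
\end{equation}
If $\nu(X)=0$, take $\xi=0$. Otherwise let $z_0\in\F(X)$ be nearest to the origin, and take
$\xi=\overline{z}_0/|z_0|$. Since $\F(X)$ is convex (the Toeplitz--Hausdorff
theorem~\cite[Chapter~1]{HoJo1991}), every $z\in\F(X)$ satisfies $|z_0+t(z-z_0)|^2\geq|z_0|^2$ for
$0\leq t\leq 1$. Differentiating at $t=0$ gives $\re(\xi z)\geq|z_0|$, which is \eqref{eqn:half}.

\medskip
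\begin{theorem}[Liesen and Tich\'y]\label{thm:main}
Every nonsingular $A\in\C^{n\times n}$ satisfies
\begin{equation}\label{eqn:final}
\min_{p\in\pi_k}\|p(A)\|\leq\left(1-\nu(A)\nu(A^{-1})\right)^{k/2},\qquad k\geq 1.
\end{equation}
If in addition $M=\frac12(A+A^H)$ is positive definite, then
\begin{equation}\label{eqn:final2}
\min_{p\in\pi_k}\|p(A)\|\leq
\left(1-\frac{\lambda_{\min}(M)^2}{\lambda_{\max}(A^HA)}\right)^{k/2},\qquad k\geq 1.
\end{equation}
\end{theorem}

\begin{proof}
Write $\nu_1\equiv\nu(A)$ and $\nu_2\equiv\nu(A^{-1})$. Apply \eqref{eqn:half} to $A$ at the vector
$v$, and to $A^{-1}$ at the vector $Av$. Since $\sxy{A^{-1}Av}{Av}=\overline{\sxy{Av}{v}}$, we get
numbers $\xi,\eta$ of modulus at most $1$ such that, for all $v$,
\begin{equation}\label{eqn:two}
\re\big(\xi\sxy{Av}{v}\big)\geq\nu_1\|v\|^2,\qquad
\re\big(\eta\sxy{Av}{v}\big)\geq\nu_2\|Av\|^2.
\end{equation}
Put $\alpha\equiv\nu_2(\xi+\eta)/2$. Then $|\alpha|\leq\nu_2$, and hence
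\begin{align*}
\|v-\alpha Av\|^2
&=\|v\|^2-\nu_2\re\big((\xi+\eta)\sxy{Av}{v}\big)+|\alpha|^2\|Av\|^2\\
&\leq\|v\|^2-\nu_2\big(\nu_1\|v\|^2+\nu_2\|Av\|^2\big)+\nu_2^2\|Av\|^2\\
&=(1-\nu_1\nu_2)\|v\|^2.
\end{align*}
Thus $\|I-\alpha A\|\leq(1-\nu_1\nu_2)^{1/2}$, and $p(z)=(1-\alpha z)^k$ gives \eqref{eqn:final}.

The bound \eqref{eqn:final2} follows by the usual comparison~\cite{St1997,LiTi2012}. We have
$\nu_1\geq\lambda_{\min}(M)>0$, because $\re\sxy{Av}{v}=\sxy{Mv}{v}$, and
\[
\nu_2=\min_{v\neq 0}\frac{|\sxy{Av}{v}|}{\|Av\|^2}\geq\frac{\nu_1}{\|A\|^2}.
\]
Hence $\nu_1\nu_2\geq\lambda_{\min}(M)^2/\lambda_{\max}(A^HA)$.
\end{proof}
\medskip

The proof shows that Richardson iteration with the fixed parameter $\alpha$ already achieves the
bound. If $A$ is real, then $\F(A)$ and $\F(A^{-1})$ are symmetric about the real axis. Their points
nearest to the origin are unique by convexity, and therefore real. So $\alpha$ is real, and the
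theorem holds with real polynomials in this case.

The only result quoted above is the convexity of the field of values, and even that can be avoided.
Here is a verification of \eqref{eqn:half} from the definitions, using the choice of phase that is
customary in proofs of the Toeplitz--Hausdorff theorem. Let $\nu\equiv\nu(X)>0$, and rotate $X$ so
that $\sxy{Xu}{u}=\nu$ for some unit vector $u$. With $B\equiv X-\nu I$ we must show
$\re\sxy{Bv}{v}\geq 0$ for any given $v$. The number $c\equiv\sxy{Bu}{v}+\sxy{Bv}{u}$ changes sign
with $v$. By continuity we can make it real by replacing $v$ with some $e^{\mathbf{i}\theta}v$, which
leaves $\sxy{Bv}{v}$ unchanged. For real $t$ and $w=u+tv$,
\[
\nu\|w\|^2\leq|\sxy{Xw}{w}|=\big|\nu\|w\|^2+tc+t^2\sxy{Bv}{v}\big|.
\]
As $t\to0$, the last number has a real part tending to $\nu>0$ and an imaginary part $O(t^2)$, so its
modulus is its real part plus $O(t^4)$. Hence $tc+t^2\re\sxy{Bv}{v}+O(t^4)\geq0$. Adding the
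inequalities for $t$ and $-t$, dividing by $t^2$ and letting $t\to0$ yields the claim.

\section{Notes on a sharper bound}\label{sec:improve}

The estimate $|\alpha|\leq\nu_2$ loses something whenever $\xi\neq\eta$, and this loss is easy to
recover. Suppose that $0\notin\F(A)$, so that also $0\notin\F(A^{-1})$. Let $z_1\in\F(A)$ and
$z_2\in\F(A^{-1})$ be the points nearest to the origin, and define
\[
\psi\equiv|\arg(z_1z_2)|\in[0,\pi].
\]
Then \eqref{eqn:two} holds with $\xi=\overline{z}_1/|z_1|$ and $\eta=z_2/|z_2|$, and $\psi$ is the
angle between these two numbers. For a unit vector $v$ with $\sxy{Av}{v}=z_1$, the second inequality
in \eqref{eqn:two} reads $\nu_1\cos\psi\geq\nu_2\|Av\|^2>0$. Thus $\psi<\pi/2$.

We also consider the first total antieigenvalue
\[
\mu(A)\equiv\min_{\|v\|=1}\frac{|\sxy{Av}{v}|}{\|Av\|}.
\]
The distance of a unit vector $v$ from the span of $Av$ is
$(1-|\sxy{Av}{v}|^2/\|Av\|^2)^{1/2}$, so that
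\begin{equation}\label{eqn:mu}
1-\mu(A)^2\leq\|I-\alpha A\|^2\quad\mbox{for all $\alpha\in\C$}.
\end{equation}
Liesen and Tich\'y~\cite[Section~3]{LiTi2012} ask whether the lower bound
$\mu(A)^2\geq\nu(A)\nu(A^{-1})$ admits a general improvement. The next result improves it strictly
when $\psi\neq0$.

\medskip
\begin{theorem}\label{thm:angle}
Let $A\in\C^{n\times n}$ satisfy $0\notin\F(A)$, and let $\psi$ be as above. Then
\begin{equation}\label{eqn:angle}
\min_{p\in\pi_k}\|p(A)\|\leq\left(1-\frac{\nu(A)\nu(A^{-1})}{\cos^2(\psi/2)}\right)^{k/2}
\quad\mbox{for $k\geq1$},\qquad
\mu(A)^2\geq\frac{\nu(A)\nu(A^{-1})}{\cos^2(\psi/2)}.
\end{equation}
\end{theorem}

\begin{proof}
Put $s\equiv\nu_2/\cos^2(\psi/2)$ and $\alpha\equiv s(\xi+\eta)/2$. Since
$|\xi+\eta|=2\cos(\psi/2)$, we have $|\alpha|^2=s\nu_2$, and \eqref{eqn:two} gives
\[
\|v-\alpha Av\|^2\leq\|v\|^2-s\big(\nu_1\|v\|^2+\nu_2\|Av\|^2\big)+s\nu_2\|Av\|^2
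=(1-s\nu_1)\|v\|^2.
\]
Now take $p(z)=(1-\alpha z)^k$ for the first bound, and use \eqref{eqn:mu} for the second.
\end{proof}
\medskip

For $k=1$ both bounds are attained at every angle $\psi\in[0,\pi/2)$.

\medskip
\begin{example}
Let $A=\operatorname{diag}(1,1+\mathbf{i}\tau)$ with $\tau\geq0$, and let $\rho\equiv(1+\tau^2)^{1/2}$.
The sets $\F(A)$ and $\F(A^{-1})$ are the segments joining the respective eigenvalues, and
\[
z_1=1,\qquad z_2=\frac{1}{1+\mathbf{i}\tau},\qquad \nu_1\nu_2=\cos\psi=\frac1\rho,\qquad
\frac{\nu_1\nu_2}{\cos^2(\psi/2)}=\frac{2}{\rho+1}.
\]
The unit vector $v=(\rho+1)^{-1/2}[\sqrt{\rho},\,1]^T$ has $|\sxy{Av}{v}|^2=2\rho/(\rho+1)$ and
$\|Av\|^2=\rho$. Hence $\mu(A)^2\leq2/(\rho+1)$, and by \eqref{eqn:mu} both inequalities in
\eqref{eqn:angle} are equalities for $k=1$. For $\tau=1$ this recovers the value
$\min_\alpha\|I-\alpha A\|=\sqrt2-1$ found in~\cite[Example~3.8]{PaDa2010}.
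\end{example}
\medskip

For real $A$ the points $z_1,z_2$ are real, so $\psi=0$ and Theorem~\ref{thm:angle} reduces to
the known bounds. In fact, no lower bound on $\mu(A)^2$ in terms of $\nu_1$ and $\nu_2$ alone can
exceed $\nu_1\nu_2$. To see this, consider
\[
A=\sigma\left[\begin{array}{rr}1&\tau\\-\tau&1\end{array}\right],\qquad\sigma>0,\quad\tau\geq0.
\]
Here $\nu_1=\sigma$ and $\nu_2=1/(\sigma(1+\tau^2))$, which covers all positive pairs with
$\nu_1\nu_2\leq1$, and every real unit vector satisfies $|\sxy{Av}{v}|^2/\|Av\|^2=\nu_1\nu_2$.

Finally, the angle $\psi$ explains why the classical estimate does not suffice for
Theorem~\ref{thm:main}. Suppose that \eqref{eqn:known} holds for a rotated matrix $\zeta A$, where
$|\zeta|=1$. Then
\[
\gamma_1\leq\re(\zeta z_1)=\nu_1\cos\theta_1,\qquad
\gamma_2\leq\re(\zeta\overline{z}_2)=\nu_2\cos\theta_2,
\]
where the angles satisfy $\cos(\theta_1-\theta_2)=\cos\psi$. Consequently,
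\[
\gamma_1\gamma_2\leq\nu_1\nu_2\,\frac{\cos\psi+\cos(\theta_1+\theta_2)}{2}
\leq\nu_1\nu_2\cos^2(\psi/2).
\]
If $\psi\neq0$, then the factor $1-\gamma_1\gamma_2$ is larger than $1-\nu_1\nu_2$, whichever
rotation is chosen. A common rotation multiplies $\nu_1\nu_2$ by at most $\cos^2(\psi/2)$, whereas
adding the two inequalities in \eqref{eqn:two} allows us to divide by this number.

\end{document}
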